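# A Short Analysis of Differentially Private Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the algorithm of Ryu and Kim for constrained convex optimization among agents who hold private data. The algorithm is a linearized alternating direction method of multipliers with multiple local updates and objective perturbation. Their main result is that every local update is differentially private and that the averaged iterates converge in expectation, with explicit bounds for smooth, nonsmooth, and strongly convex objectives. We give a short, self-contained proof. Privacy holds because a local update sees the data only through a noisy subgradient. All three bounds come from one inequality, which compares two values of the local subproblem and then uses Jensen's inequality and the Pythagorean theorem. No penalty approximation, Jacobian, variational inequality, or auxiliary multiplier sequence is needed. We recover the original bounds term by term, with the diameter in them understood as that of the product of the local feasible sets. An example shows that the bounds fail for the diameter of a single set.

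## 1. Introduction

We study $P$ agents who wish to solve

$$
\min_{w\in\mathbb R^n}\ \sum_{p=1}^P f_p(w)\qquad\text{s.t.}\quad w\in\bigcap_{p=1}^P\mathcal W_p . \tag{1.1}
$$

The sets $\mathcal W_p$ are compact and convex and have a common point. Each $f_p$ is a convex function built from a dataset $\mathcal D_p$ that agent $p$ wants to protect.

Ryu and Kim [21] solve (1.1) by a randomized variant of the alternating direction method of multipliers (ADMM) whose local iterates are always feasible. Their guarantee has two parts: differential privacy (DP) of each local update [21, Theorem 4.5], and three bounds on the expected error [21, Section 5.2]. The purpose of this paper is to prove both parts by a simpler argument.

### 1.1. Related literature

Privacy of objective perturbation is usually proved by a change of variables [7], and constraints are handled by a limit of unconstrained problems [15]. This is the route taken in [21] and in its precursor [20]. Gradient perturbation, by contrast, needs only the fact that post-processing preserves DP [12]. That argument is standard for gradient methods [4, 1], and gradient perturbation has also been used within ADMM [8]. We observe that the algorithm of [21] is of this second kind.

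The convergence proof in [21] follows the variational inequality analysis of ADMM [13, 5]. Its closest predecessor is the stochastic ADMM of Ouyang, He, and Gray [19], which has one local update per round and a constant penalty. Azadi and Sra [2] obtain the rate $O(1/T)$ for strongly convex objectives when the multipliers are bounded. Huang and Gong [14] analyze multiple local updates under output perturbation.

The shortest ADMM analysis we know is that of Lu and Yang [18], who rewrite the method as a proximal point iteration in a seminorm. They treat fixed parameters and one update per round. Their bound for inexact updates contains the average norm of the errors, which does not vanish for privacy noise.

The tools we use are classical. The orthogonal splitting of primal and dual variables is due to Spingarn [22]. It is a case of the Douglas–Rachford view of ADMM, which is used for convergence rates in [11] and for private ADMM in [10]. Comparing a proximal subproblem at two points goes back at least to [9]. Our treatment of the noise is as in [17, 19], and the linearly increasing weights are as in [16, 2]. What we add is their combination in Lemma 3.1.

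### 1.2. Contributions

First, we prove the privacy theorem of [21] in a few lines. The proof does not need the description of $\mathcal W_p$ by twice differentiable inequalities that is used there.

Second, we derive all three convergence bounds from one deterministic inequality, valid for any number of local updates and for varying parameters. The step sizes and averages are those of [21]. One term of the bounds becomes smaller, and the multipliers in the strongly convex case need only be bounded in mean square.

Third, we identify three statements of [21] that need care, and we justify each change by an example.

- The constant $U_2$ is defined there as the largest diameter of a single $\mathcal W_p$, but is used in the proofs as the diameter of their product. We adopt the second meaning, since the bounds are false under the first (Section 5.3).
- The Gaussian mechanism needs an upper limit on $\bar\epsilon$. We state the condition $\bar\epsilon\le1$, which [21] uses in its proof.
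- The supplementary bound on total privacy leakage [21, Theorem 4.6] lacks a term. We prove it with that term restored (Section 4.2).

### 1.3. Notation and organization of the paper

We write $[k]=\{1,\dots,k\}$. The norm $\|\cdot\|$ is Euclidean, and $f'$ is a fixed measurable selection of subgradients of $f$. Superscripts $t$ and $e$ are indices.

Section 2 collects preliminaries, and Section 3 gives the algorithm and the key inequality. Sections 4 and 5 treat privacy and convergence, and Section 6 concludes. The convergence proofs are completed in Appendices A–C.

## 2. Preliminaries

### 2.1. ADMM

For $z=(z_1,\dots,z_P)\in\mathbb R^{nP}$ and $w\in\mathbb R^n$, let

$$
F(z):=\sum_{p=1}^P f_p(z_p),\qquad \mathcal Z:=\mathcal W_1\times\dots\times\mathcal W_P,\qquad Aw:=(w,\dots,w).
$$

ADMM is applied to the following equivalent form of (1.1):

$$
\min_{w\in\mathbb R^n,\ z\in\mathcal Z}\ F(z)\qquad\text{s.t.}\quad Aw=z. \tag{2.1}
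$$

We fix an optimal solution $z^*=Aw^*$. A vector $\lambda^*$ is dual optimal if

$$
F(z)+\langle\lambda^*,Aw-z\rangle\ge F(z^*)\qquad\text{for all } w\in\mathbb R^n,\ z\in\mathcal Z. \tag{2.2}
$$

The matrix $\Pi:=AA^\top/P$ replaces every block of a vector by the mean of its blocks. It is an orthogonal projection.

### 2.2. Differential privacy

**Definition 2.1** ([12]). A randomized map $\mathcal A$ is $(\bar\epsilon,\bar\delta)$-DP if

$$
\mathbb P(\mathcal A(\mathcal D)\in\mathcal S)\le \mathrm e^{\bar\epsilon}\,\mathbb P(\mathcal A(\mathcal D')\in\mathcal S)+\bar\delta
$$

for every Borel set $\mathcal S$ and all neighboring datasets $\mathcal D,\mathcal D'$, that is, datasets differing in one entry.

The next lemma is the standard guarantee for the Laplace and Gaussian mechanisms [12]. We include a proof to keep the paper self-contained.

**Lemma 2.2.** *Let $x,x'\in\mathbb R^n$ and $\bar\epsilon>0$, and let $\xi$ have independent centered coordinates. Suppose that one of the following holds:*

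1. *$\|x-x'\|_1\le\Delta$, the coordinates are Laplace with variance $2(\Delta/\bar\epsilon)^2$, and $\bar\delta=0$;*
2. *$\|x-x'\|_2\le\Delta$, the coordinates are Gaussian with variance $2\ln(1.25/\bar\delta)(\Delta/\bar\epsilon)^2$, $\bar\epsilon\le1$, and $0<\bar\delta<1$.*

*Then $\mathbb P(x+\xi\in\mathcal S)\le \mathrm e^{\bar\epsilon}\,\mathbb P(x'+\xi\in\mathcal S)+\bar\delta$ for every Borel set $\mathcal S$.*

*Proof.* We may assume $x\ne x'$. Let $Y$ be the logarithm of the ratio of the densities of $x+\xi$ and $x'+\xi$, evaluated at $x+\xi$. Splitting the event according to whether $Y\le\bar\epsilon$ shows that it suffices to prove $\mathbb P(Y>\bar\epsilon)\le\bar\delta$.

In the first case, $Y=(\bar\epsilon/\Delta)(\|\xi+x-x'\|_1-\|\xi\|_1)\le\bar\epsilon$.

In the second, put $s:=\sqrt{2\ln(1.25/\bar\delta)}>2/3$. Then $Y=\mu N+\mu^2/2$, where $N$ is standard normal and $0<\mu\le\bar\epsilon/s$. Thus $Y>\bar\epsilon$ implies $N>r:=s-1/(2s)>-1/12$. We have $\mathbb P(N>r)\le\frac34\mathrm e^{-r^2/2}$. Indeed, for $r\ge0$ the usual tail bound gives the factor $\frac12$, and for $-1/12<r<0$ the left side is below $0.6$ while the right side exceeds $0.7$. Since $r^2\ge s^2-1$, the probability is at most $\frac34\mathrm e^{1/2}\bar\delta/1.25<\bar\delta$. ∎

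## 3. Differentially private linearized ADMM with multiple local updates

### 3.1. The algorithm

The method of [21] runs for $T$ rounds of $E$ local updates each, with given parameters $\rho^t,\eta^t>0$.

**Algorithm 3.1.** Start from $z^{1,1}=z^1\in\mathcal Z$ and $\lambda^1\in\mathbb R^{nP}$. In round $t\in[T]$:

1. The server broadcasts $w^{t+1}=\frac1P\sum_{p}(z_p^t-\lambda_p^t/\rho^t)$.
2. For $e=1,\dots,E$, each agent $p$ draws a noise vector $\xi_p^{t,e}$ and computes
$$
z_p^{t,e+1}=\arg\min_{v\in\mathcal W_p}\ \langle f_p'(z_p^{t,e}),v\rangle+\frac{\|v-z_p^{t,e}\|^2}{2\eta^t}+\frac{\rho^t}{2}\Big\|w^{t+1}-v+\frac{\lambda_p^t-\xi_p^{t,e}}{\rho^t}\Big\|^2 .
$$
3. The agents report $z^{t+1}=\frac1E\sum_{e=1}^E z^{t,e+1}$ and keep $z^{t+1,1}=z^{t,E+1}$.
4. The multiplier becomes $\lambda^{t+1}=\lambda^t+\rho^t(Aw^{t+1}-z^{t+1})$.

Define the noisy subgradient and the center of the penalty by

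$$
g^{t,e}:=F'(z^{t,e})+\xi^{t,e},\qquad c^t:=Aw^{t+1}+\lambda^t/\rho^t .
$$

Expanding the last square in step 2 and stacking the agents gives

$$
z^{t,e+1}=\arg\min_{v\in\mathcal Z}\ \langle g^{t,e},v\rangle+\frac{\|v-z^{t,e}\|^2}{2\eta^t}+\frac{\rho^t}{2}\|c^t-v\|^2 . \tag{3.1}
$$

Steps 1 and 4 become, respectively,

$$
c^t=\Pi z^t+(I-\Pi)\lambda^t/\rho^t,\qquad c^t-z^{t+1}=\lambda^{t+1}/\rho^t . \tag{3.2}
$$

### 3.2. An inequality for one round

Let

$$
M^{t,e}:=\langle g^{t,e},z^{t,e+1}\rangle+\frac{\|z^{t,e+1}-z^{t,e}\|^2}{2\eta^t}
$$

be the value of the first two terms of (3.1) at the minimizer. We will use the following lemma after moving $z^*$ to the origin.

**Lemma 3.1.** *Suppose that $0\in\mathcal Z$. For every realization of the noise, every $t\in[T]$, and every $\lambda\in\mathbb R^{nP}$,*

$$
\begin{aligned}
\frac1E\sum_{e=1}^E M^{t,e}+\langle\lambda,Aw^{t+1}-z^{t+1}\rangle
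\le{}&\frac{\|z^{t,1}\|^2-\|z^{t+1,1}\|^2}{2E\eta^t}+\frac{\rho^t}{2}\big(\|z^t\|^2-\|z^{t+1}\|^2\big)\\
&+\frac{\|\lambda^t-\lambda\|^2-\|\lambda^{t+1}-\lambda\|^2}{2\rho^t}.
\end{aligned}\tag{3.3}
$$

*Proof.* We omit the index $t$ from $\rho$, $\eta$, and $c$. If $v$ minimizes a $\nu$-strongly convex function $\phi$ over a convex set containing $0$, then $\phi(v)+\frac\nu2\|v\|^2\le\phi(0)$. For (3.1), where $\nu=1/\eta+\rho$, this reads

$$
M^{t,e}+\frac\rho2\|z^{t,e+1}\|^2+\frac\rho2\|c-z^{t,e+1}\|^2\le\frac{\|z^{t,e}\|^2-\|z^{t,e+1}\|^2}{2\eta}+\frac\rho2\|c\|^2 . \tag{3.4}
$$

Average over $e$. The first term on the right telescopes. By Jensen's inequality and the second identity in (3.2), the two squares on the left average to at least

$$
\frac\rho2\|z^{t+1}\|^2+\frac1{2\rho}\|\lambda^{t+1}\|^2 .
$$

The first identity in (3.2) writes $c$ as an orthogonal sum, so

$$
\frac\rho2\|c\|^2\le\frac\rho2\|z^{t}\|^2+\frac1{2\rho}\|\lambda^{t}\|^2 .
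$$

This proves (3.3) for $\lambda=0$. For general $\lambda$, add $\langle\lambda,Aw^{t+1}-z^{t+1}\rangle=\langle\lambda,\lambda^{t+1}-\lambda^t\rangle/\rho$ to both sides. ∎

### 3.3. Comparison with the existing proofs

The proofs in [19, 21] write a first-order condition for each block and then cancel the resulting cross terms. In [21] this takes two auxiliary multiplier sequences, repeated use of a four-point identity, a skew-symmetric operator, and a double sum over pairs of local updates. In [18] the cancellation is encoded in a $3\times3$ block matrix.

None of these devices appears above. The two squares on the left of (3.4) already have the form of the primal and dual terms of the next round. Because they are convex, multiple local updates cost only one use of Jensen's inequality. The saving comes from the structure of (2.1), where the server step is an orthogonal projection; [18, 19] allow more general two-block problems.

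## 4. Privacy analysis

As in [21], the data enter only through the functions $f_p$. The feasible sets, initial points, and parameters do not depend on them.

### 4.1. Two mechanisms

For $q\in\{1,2\}$, define the sensitivity, assumed finite, by

$$
\Delta_{p,q}^{t,e}:=\sup_{\mathcal D_p,\mathcal D_p'\text{ neighboring}}\big\|f_p'(z_p^{t,e};\mathcal D_p)-f_p'(z_p^{t,e};\mathcal D_p')\big\|_q .
$$

Given the past, the coordinates of $\xi^{t,e}$ are independent and centered. Those of agent $p$ follow one of two laws:

- **Laplace mechanism:** Laplace with variance $2(\Delta_{p,1}^{t,e}/\bar\epsilon)^2$.
- **Gaussian mechanism:** Gaussian with variance $2\ln(1.25/\bar\delta)(\Delta_{p,2}^{t,e}/\bar\epsilon)^2$, where $0<\bar\delta<1$.

**Theorem 4.1.** *Fix $t$, $e$, $p$, and the preceding iterates. The map $\mathcal D_p\mapsto z_p^{t,e+1}$ is $(\bar\epsilon,0)$-DP under the Laplace mechanism. If $\bar\epsilon\le1$, it is $(\bar\epsilon,\bar\delta)$-DP under the Gaussian mechanism.*

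*Proof.* Completing the square in (3.1) gives $z_p^{t,e+1}=\Phi(g_p^{t,e})$, where

$$
\Phi(g):=\operatorname{proj}_{\mathcal W_p}\!\Big(\frac{z_p^{t,e}/\eta^t+\rho^tc_p^t-g}{1/\eta^t+\rho^t}\Big). \tag{4.1}
$$

The map $\Phi$ is continuous and does not depend on $\mathcal D_p$. Apply Lemma 2.2 to the set $\Phi^{-1}(\mathcal S)$, with $x=f_p'(z_p^{t,e};\mathcal D_p)$ and $x'=f_p'(z_p^{t,e};\mathcal D_p')$. ∎

### 4.2. Total privacy leakage

The same observation covers the whole run, through the usual composition argument [1, 6]. This subsection is not needed for the main result.

**Theorem 4.2.** *Let $\beta:=TE\bar\epsilon^2/(4\ln(1.25/\bar\delta))$. With respect to each $\mathcal D_p$, the collection of all iterates is $(TE\bar\epsilon,0)$-DP under the Laplace mechanism and $\big(\beta+2\sqrt{\beta\ln(1/\bar\delta)},\,\bar\delta\big)$-DP under the Gaussian mechanism.*

*Proof.* The iterates are a data-independent function of the sequence $(g^{t,e})$. The log-likelihood ratio $Y$ of this sequence is a sum of $TE$ conditional terms, one for each update of agent $p$. Each has the form found in the proof of Lemma 2.2.

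In the Laplace case every term is at most $\bar\epsilon$. In the Gaussian case, given the past, every term has the law of $\mu N+\mu^2/2$ with $\mu^2/2\le\beta/(TE)$. Hence $\mathbb E\,\mathrm e^{\tau Y}\le \mathrm e^{\tau(\tau+1)\beta}$ for $\tau>0$. Markov's inequality with $\tau=\sqrt{\ln(1/\bar\delta)/\beta}$ gives $\mathbb P\big(Y>\beta+2\sqrt{\beta\ln(1/\bar\delta)}\big)\le\bar\delta$. ∎

**Remark 4.3.** The Gaussian bound in [21, Theorem 4.6] omits the summand $\beta$, but a term of this order is necessary. Take $n=P=E=1$, $\mathcal W_1=[-K,K]$, $z^1=\lambda^1=0$, and $f_1(u)=bu$ with a private bit $b\in\{0,1\}$.

As $K\to\infty$, with probability tending to one the projection in (4.1) is never active, and the iterates reveal every $g^{t,1}$. (In the penalized variant for which [21] states its bound, they always do.) The mean of these $T$ numbers exceeds $1/2$ with probability at least $1/2$ if $b=1$, and at most $\mathrm e^{-\beta/4}$ if $b=0$. For $\bar\delta<1/2$, a guarantee of $(\epsilon',\bar\delta)$-DP for all $K$ therefore requires

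$$
\epsilon'\ge\beta/4+\ln(1/2-\bar\delta).
$$

This grows linearly in $T$. It also grows quadratically in $\bar\epsilon$, so the case $T=1$ shows that the Gaussian part of Theorem 4.1 needs some upper limit on $\bar\epsilon$. The latter fact is known for the Gaussian mechanism itself [3].

## 5. Convergence analysis

### 5.1. Assumptions

We work under the hypotheses of [21].

**Assumption 5.1.**

- (i) $\rho^1\le\rho^2\le\dots\le\rho^T\le\rho^{\max}$.
- (ii) The constant $\gamma>0$ satisfies $\gamma\ge2\|\lambda^*\|$ for some dual optimal $\lambda^*$.
- (iii) Each $f_p$ is Lipschitz on $\mathcal W_p$, in the sense that $f_p'$ is bounded there.

For strongly convex objectives, [21] adds two conditions. We relax the first, which reads $\|\lambda^t\|\le\gamma$ there.

**Assumption 5.2.**

- (i) $\mathbb E\|\lambda^t\|^2\le\gamma^2$ for all $t\in[T]$.
- (ii) $\rho^t\le\frac{t}{t-1}\rho^{t-1}$ for $2\le t\le T$.

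### 5.2. Main results

Let

$$
U_1:=\max_{p\in[P]}\ \sup_{u\in\mathcal W_p}\|f_p'(u)\|,\qquad U_2:=\operatorname{diam}\mathcal Z .
$$

Let $U_3$ be a constant that bounds, for all $t,e,p$, the quantity $2(\Delta_{p,1}^{t,e})^2$ under the Laplace mechanism, or $2\ln(1.25/\bar\delta)(\Delta_{p,2}^{t,e})^2$ under the Gaussian mechanism. For the averages $w^{(T)}$ and $z^{(T)}$ specified in each theorem, the error is

$$
\mathcal G:=F(z^{(T)})-F(z^*)+\gamma\|Aw^{(T)}-z^{(T)}\| .
$$

The three theorems hold for both mechanisms and every $\bar\epsilon>0$.

**Theorem 5.3.** *Under Assumption 5.1, let each $f_p$ be convex and $L$-smooth, and take*

$$
\eta^t=\frac1{L+\sqrt t/\bar\epsilon},\qquad w^{(T)}=\frac1T\sum_{t=1}^Tw^{t+1},\qquad z^{(T)}=\frac1{TE}\sum_{t=1}^T\sum_{e=1}^Ez^{t,e+1}.
$$

*Then*

$$
\mathbb E\,\mathcal G\le\frac{nPU_3+U_2^2/(2E)}{\bar\epsilon\sqrt T}+\frac{U_2^2(\rho^{\max}+L/E)+(\gamma+\|\lambda^1\|)^2/\rho^1}{2T}. \tag{5.1}
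$$

The proof is in Appendix A.

**Theorem 5.4.** *Under Assumption 5.1, let each $f_p$ be convex, possibly nonsmooth, and take*

$$
\eta^t=\frac1{\sqrt t},\qquad w^{(T)}=\frac1T\sum_{t=1}^Tw^{t+1},\qquad z^{(T)}=\frac1{TE}\sum_{t=1}^T\sum_{e=1}^Ez^{t,e}.
$$

*Then*

$$
\mathbb E\,\mathcal G\le\frac{nPU_3/\bar\epsilon^2+PU_1^2+U_2^2/(2E)}{\sqrt T}+\frac{U_2^2\rho^{\max}+(\gamma+\|\lambda^1\|)^2/\rho^1+2\gamma U_2/E}{2T}. \tag{5.2}
$$

The proof is in Appendix B.

**Theorem 5.5.** *Under Assumptions 5.1 and 5.2, let each $f_p$ be $\alpha$-strongly convex, and take*

$$
\eta^t=\frac2{\alpha(t+2)},\qquad w^{(T)}=\frac2{T(T+1)}\sum_{t=1}^Tt\,w^{t+1},\qquad z^{(T)}=\frac2{T(T+1)E}\sum_{t=1}^T\sum_{e=1}^Et\,z^{t,e}.
$$

*Then*

$$
\mathbb E\,\mathcal G\le\frac1{T+1}\Big\{\frac{2\gamma U_2}{E}+U_2^2\rho^{\max}+\frac{4\gamma^2}{\rho^1}+\frac{\alpha U_2^2}{2E}+\frac{2P(U_1^2+nU_3/\bar\epsilon^2)}{\alpha}\Big\}. \tag{5.3}
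$$

The proof is in Appendix C.

These are the three bounds of [21, Section 5.2], with $2\gamma U_2$ improved to $2\gamma U_2/E$. For $\bar\epsilon\le1$ they give the rates $O(1/(\bar\epsilon\sqrt T))$, $O(1/(\bar\epsilon^2\sqrt T))$, and $O(1/(\bar\epsilon^2T))$. The nonprivate case $\bar\epsilon=\infty$ follows from the same proofs with the noise terms deleted.

The condition $\gamma\ge2\|\lambda^*\|$ serves only to interpret $\mathcal G$, as in [5]. Together with (2.2), it gives $F(z^{(T)})-F(z^*)\ge-\frac\gamma2\|Aw^{(T)}-z^{(T)}\|$. Hence

$$
\|Aw^{(T)}-z^{(T)}\|\le2\mathcal G/\gamma,\qquad |F(z^{(T)})-F(z^*)|\le\mathcal G .
$$

### 5.3. The diameter constant

We show that all three bounds fail if $U_2$ is replaced by $\max_p\operatorname{diam}\mathcal W_p$. Take

$$
n=E=\bar\epsilon=1,\quad T=16,\quad \rho^t=\rho^{\max}=1000,\quad \gamma=\sqrt P,
$$

and give every agent $\mathcal W_p=[0,1]$, $f_p(u)=u^2/2$, $z_p^1=1$, and $\lambda_p^1=0$. The objectives do not depend on the data, so there is no noise and $U_3=0$. Also $L=\alpha=U_1=1$ and $z^*=\lambda^*=0$.

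By symmetry $c^t=z^t$, so

$$
z^{t+1}=\Big(1-\frac1{1000+1/\eta^t}\Big)z^t,\qquad \lambda^{t+1}=1000\,(z^t-z^{t+1})\in[0,1]^P .
$$

Thus Assumptions 5.1 and 5.2 hold. Every coordinate of every $z^t$ exceeds $0.98$, so $\mathcal G\ge0.48P$. With $1$ in place of $U_2$, however, each of the three bounds is at most $0.26P+O(\sqrt P)$. All three therefore fail for large $P$.

## 6. Conclusion

Both parts of the guarantee of Ryu and Kim follow from the form (3.1) of the local update. The data enter it only through a noisy subgradient, which gives privacy. Its strong convexity, combined with the orthogonal splitting (3.2), gives one telescoping inequality. The three convergence theorems then differ only in their weights and in an elementary lower bound on $M^{t,e}$.

## Appendix A. Proof of Theorem 5.3

### A.1. Summation over the rounds

This step is common to all three theorems. Translating $w$ and every $z_p$ by $-w^*$ preserves the algorithm, its multipliers, and $\mathcal G$. After also subtracting a constant from $F$, we may assume

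$$
z^*=0,\qquad F(0)=0,\qquad \|z\|\le U_2\ \text{ on }\mathcal Z .
$$

The noise $\xi^{t,e}$ has mean zero given the past, and $\mathbb E\|\xi^{t,e}\|^2\le\sigma^2:=nPU_3/\bar\epsilon^2$.

For $t\in[T]$, let $\theta_t=1$ in Theorems 5.3 and 5.4, and $\theta_t=t$ in Theorem 5.5. Put

$$
R:=\sum_{t=1}^T\theta_t(Aw^{t+1}-z^{t+1}),\qquad \kappa_t:=\frac{\theta_t}{2\eta^t}-\frac{\theta_{t-1}}{2\eta^{t-1}},
$$

where $\theta_0=0$ and the second fraction is zero for $t=1$. Lemma 3.1 holds for all $\lambda$ on every sample path, so we may choose $\lambda$ with $\|\lambda\|=\gamma$ and $\langle\lambda,R\rangle=\gamma\|R\|$.

Multiply (3.3) by $\theta_t$ and sum over $t$. For nonnegative sequences with $a_0=0$, summation by parts gives

$$
\sum_{t=1}^Ta_t(b_t-b_{t+1})\le\sum_{t=1}^T(a_t-a_{t-1})b_t .
$$

We apply this to the three sums on the right.

- The first is at most $\frac1E\sum_t\kappa_t\|z^{t,1}\|^2$.
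- In the second, $a_t=\theta_t\rho^t/2$ is nondecreasing, so the sum is at most $\theta_T\rho^{\max}U_2^2/2$.
- In the third, $a_t=\theta_t/(2\rho^t)$ and $b_t=\|\lambda^t-\lambda\|^2$. If $\theta_t=1$, only the first increment of $a_t$ is positive. If $\theta_t=t$, Assumption 5.2 makes all increments nonnegative and gives $\mathbb E\,b_t\le4\gamma^2$, while $a_T\le T/(2\rho^1)$.

Therefore

$$
\mathbb E\Big[\frac1E\sum_{t,e}\theta_tM^{t,e}+\gamma\|R\|\Big]\le\frac1E\sum_{t}\kappa_t\,\mathbb E\|z^{t,1}\|^2+\frac{\theta_T\rho^{\max}U_2^2}{2}+\Lambda, \tag{A.1}
$$

where $\Lambda:=(\gamma+\|\lambda^1\|)^2/(2\rho^1)$ if $\theta_t=1$, and $\Lambda:=2\gamma^2T/\rho^1$ if $\theta_t=t$.

### A.2. The smooth case

Write $u=z^{t,e}$, $d=z^{t,e+1}-u$, and $\xi=\xi^{t,e}$. Convexity gives $F(u)\le\langle F'(u),u\rangle$, so smoothness gives $F(u+d)\le\langle F'(u),u+d\rangle+\frac L2\|d\|^2$. Since $1/\eta^t-L=\sqrt t/\bar\epsilon$,

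$$
M^{t,e}\ge F(u+d)+\langle\xi,u+d\rangle+\frac{\sqrt t}{2\bar\epsilon}\|d\|^2\ge F(z^{t,e+1})+\langle\xi,u\rangle-\frac{\bar\epsilon}{2\sqrt t}\|\xi\|^2 .
$$

Insert this in (A.1), noting that $\mathbb E\langle\xi,u\rangle=0$ and $R=T(Aw^{(T)}-z^{(T)})$. The $\kappa_t$ are nonnegative with sum $1/(2\eta^T)$, and $\sum_t1/(2\sqrt t)\le\sqrt T$. Jensen's inequality now yields

$$
T\,\mathbb E\,\mathcal G\le\bar\epsilon\sigma^2\sqrt T+\frac{U_2^2}{2E}\Big(L+\frac{\sqrt T}{\bar\epsilon}\Big)+\frac{\rho^{\max}U_2^2}{2}+\Lambda ,
$$

which is (5.1). ∎

## Appendix B. Proof of Theorem 5.4

We allow either choice of weights and a modulus of strong convexity $\alpha\ge0$, so that the estimate also serves Appendix C. Let $\Theta:=\sum_t\theta_t$ and $V:=PU_1^2+\sigma^2$.

With $u$ and $d$ as above and $g=g^{t,e}$,

$$
M^{t,e}=\langle g,u\rangle+\langle g,d\rangle+\frac{\|d\|^2}{2\eta^t}\ge\langle g,u\rangle-\frac{\eta^t}{2}\|g\|^2 .
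$$

The noise is centered given the past, so $\mathbb E\langle g,u\rangle=\mathbb E\langle F'(u),u\rangle$ and $\mathbb E\|g\|^2\le V$. Since $\langle F'(u),u\rangle\ge F(u)+\frac\alpha2\|u\|^2$, we obtain

$$
\mathbb E\,M^{t,e}\ge\mathbb E\Big[F(z^{t,e})+\frac\alpha2\|z^{t,e}\|^2\Big]-\frac{\eta^tV}{2}. \tag{B.1}
$$

The average $z^{(T)}$ now uses $z^{t,e}$ in place of $z^{t,e+1}$, so

$$
\Theta\,(Aw^{(T)}-z^{(T)})-R=\frac1E\sum_t\theta_t(z^{t+1,1}-z^{t,1})=\frac1E\sum_t(\theta_t-\theta_{t-1})(z^{T+1,1}-z^{t,1}).
$$

This vector has norm at most $\theta_TU_2/E$. Insert (B.1) in (A.1), discard the terms $\frac\alpha2\|z^{t,e}\|^2$ with $e\ge2$, and apply Jensen's inequality:

$$
\Theta\,\mathbb E\,\mathcal G\le\frac1E\sum_t\Big(\kappa_t-\frac{\alpha\theta_t}{2}\Big)\mathbb E\|z^{t,1}\|^2+\frac V2\sum_t\theta_t\eta^t+\theta_T\Big(\frac{\rho^{\max}U_2^2}{2}+\frac{\gamma U_2}{E}\Big)+\Lambda . \tag{B.2}
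$$

For $\alpha=0$, $\theta_t=1$, and $\eta^t=1/\sqrt t$, the first two terms are at most $U_2^2\sqrt T/(2E)$ and $V\sqrt T$. Dividing by $\Theta=T$ gives (5.2). ∎

## Appendix C. Proof of Theorem 5.5

For $\theta_t=t$ and $\eta^t=2/(\alpha(t+2))$, we have $\theta_t\eta^t\le2/\alpha$ and

$$
\kappa_t-\frac{\alpha\theta_t}{2}=\frac\alpha4\big(t(t+2)-(t-1)(t+1)-2t\big)=\frac\alpha4 .
$$

The right side of (B.2) is therefore at most

$$
T\Big(\frac{\alpha U_2^2}{4E}+\frac V\alpha+\frac{\rho^{\max}U_2^2}{2}+\frac{\gamma U_2}{E}+\frac{2\gamma^2}{\rho^1}\Big).
$$

Dividing by $\Theta=T(T+1)/2$ gives (5.3). ∎
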